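\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\title{The Smallest Minibatch for Convex Minimization by Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minibatch stochastic three points method minimizes an average of losses by asking only which trial point is best on a minibatch. Its guarantees need minibatches that grow polynomially in $1/\e$, where $\e$ is the target accuracy. We determine the smallest minibatch size with which any method can succeed from such comparisons, for convex and possibly nonsmooth losses whose average has a bounded level set. In every dimension $d\ge2$ it is exactly two. In dimension one it is of order $1/\e$. For $d\ge 2$ our method needs only $\tilde O(d/\e^2)$ comparisons on minibatches of size at most two. This is optimal up to logarithms even among methods that observe the values of the losses. For finite sums, the number of comparisons can be made polylogarithmic in $1/\e$.
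\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{problem}
\min_{x\in\R^d} f(x),\qquad f(x)=\Exp_{i\sim P}[f_i(x)].
\end{equation}
Finite sums correspond to the uniform distribution $P$ on $\{1,\dots,n\}$. A method may draw indices from $P$, which it treats as labels, and may use an index several times. Its only access to the losses is through \emph{comparisons}: it chooses two points $x,y$ and a multiset $\mathcal B$ of indices, and learns whether
\[
f_{\mathcal B}(x)\le f_{\mathcal B}(y),\qquad\text{where } f_{\mathcal B}=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}f_i .
\]
This is the information used by the minibatch stochastic three points method (\texttt{MiSTP}) of \citet{MiSTP}, a subsampled version of the \texttt{STP} method of \citet{STP}. With directions uniform on the sphere, their convex theorem asks for minibatches of size of order $d^2/\e^4$, and for $\tilde O(d^3/\e^5)$ evaluations in total. Their regression experiments do best with very small minibatches, and they leave the choice of the size open.

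Later work reduces the size, but it still grows with the accuracy. \citet{Chayti} find $\e$-stationary points of smooth problems with minibatches of size $O(\e^{-2})$. In social choice, \citet{GGM} let groups of voters compare alternatives by their total cost. For finitely many alternatives in a metric space, they prove that groups of size $\Theta(1/\e)$ are necessary and sufficient for a $(1+\e)$-approximation. The underlying difficulty is that a small minibatch can prefer the worse point most of the time, so repetition does not help.

Other work on comparisons assumes this difficulty away. Either the oracle compares values of $f$ itself \citep{Karabag,ZhangLi,SX,Lobanov}, or its answer is more likely to be right than wrong \citep{Jamieson,CES}. If the \emph{values} of a sampled loss at two points are available, the optimal complexity for convex Lipschitz losses is of order $d/\e^2$ \citep{Duchi,Shamir}. We show that comparisons on minibatches of size two attain this rate, up to logarithms.

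It is classical that the ordering of a sum determines its summands up to a common scale, provided that they can be varied independently \citep{Debreu,LT}. Here all losses are evaluated at the same point. Two of them can be functions of each other on a large region, or everywhere, and comparisons inside such a region need not reveal their relative scale. Our key lemma uses convexity to find a place, possibly far from the iterate, where this scale can be measured.

\subsection{Contributions}

Let $G$ be the Lipschitz constant of the losses near the starting point, let $R$ bound the distance to the $\e$-minimizers, and put $\Gamma=GR/\e$.
\begin{itemize}
\item For $d\ge2$ we introduce the \emph{stochastic pair weighing} (\texttt{SPW}) method. It reaches expected error $\e$ with $\tilde O(d\Gamma^2)$ comparisons on minibatches of size at most two (Theorem~\ref{thm:main}). It needs no smoothness and no symmetry of the noise.
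\item For finite sums with $d\ge2$, $O((nd^2+n^2)\log^2(nd\Gamma))$ such comparisons suffice (Theorem~\ref{thm:finite}).
\item The smallest possible minibatch size is $2$ for $d\ge2$ and $\Theta(\Gamma)$ for $d=1$ (Theorem~\ref{thm:batch}).
\item The complexity of \texttt{SPW} is optimal up to logarithms, even if values are observed and samples are reused (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Outline}

Section~\ref{sec:method} describes the method and proves the key lemma. Section~\ref{sec:complexity} states the complexity bounds and Section~\ref{sec:lower} the lower bounds. The remaining proofs are in Appendix~\ref{app}.

\subsection{Notation}

The norm is Euclidean, $B(x,r)$ is a closed ball, and $e_1,\dots,e_d$ is the standard basis. Constants in $O(\cdot)$ are absolute, and $\tilde O$ also hides logarithms. When the point $x$ is understood, $g_i$ is the subgradient of $f_i$ at $x$ of least norm, and $w_i=\|g_i\|$ is the \emph{weight} of $i$. For a list of $m$ indices, $\bar g$ and $\bar w$ are the averages of the $g_i$ and the $w_i$.

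\section{SPW method}\label{sec:method}

\begin{ass}\label{ass:convex}
Each $f_i:\R^d\to\R$ is convex, $f_i(x)$ is integrable in $i$, and every subgradient of $f_i$ at $x$ has norm at most $G\max\{1,\|x-x_0\|/(3R)\}$.
\end{ass}

This covers convex $G$-Lipschitz losses. It also covers convex $L_i$-smooth losses, with $G=\sup_i(\|\nabla f_i(x_0)\|+3L_iR)$.

\begin{ass}\label{ass:level}
The function $f$ attains its minimum $f_*$ at a point $x_*$, and $\{x:f(x)\le f_*+\e\}\subseteq B(x_0,R)$.
\end{ass}

Unless $x_0$ is already an $\e$-minimizer, this follows from the level set assumption of \citet{MiSTP}, with $R=2R_0$ in the Euclidean case. Individual losses may have unbounded level sets, as hinge and logistic losses do.

Outside the statements of the theorems, we rescale so that $x_0=0$, $G=R=1$ and $\e=1/\Gamma\le1/2$. Every $f_i$ is then $1$-Lipschitz on $B(0,3)$. Throughout this section $d\ge2$.

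All comparisons are made in a procedure \texttt{Merge}, which estimates $\bar g/\bar w$ for a list of indices by examining them two at a time. It sometimes consults a fixed list of \emph{reference pairs} of indices, through a pointer that only moves forward. With $c_0$ a small absolute constant, put
\begin{equation}\label{params}
J=\lceil\log_2(48/\e)\rceil,\quad M=2^J,\quad T=\lceil(3600J/\e)^2\rceil,\quad \alpha=T^{-1/2},\quad \delta=\Big(\frac{c_0}{dT}\Big)^5 .
\end{equation}

\medskip\noindent\textbf{Algorithm 1: Stochastic Pair Weighing (\texttt{SPW})}
\begin{description}
\item[Initialization] Draw $T$ independent reference pairs from $P\otimes P$. Put the pointer on the first one.
\item[For $k=0,1,2,\dots$]\
\begin{enumerate}
\item Let $y_k=x_k+\alpha\xi_k$, with $\xi_k$ uniform on $[-d^{-1/2},d^{-1/2}]^d$.
\item Draw $j\ge1$ with probability $2^{-j}$. Let $Z_k=V^{(1)}$ if $j>J$, and otherwise
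\[
Z_k=V^{(1)}+2^j\big(V^{(2^j)}-V^{(2^{j-1})}\big).
\]
Each $V^{(m)}$ is the output of a separate call of \texttt{Merge} at $y_k$ on $m$ fresh indices. All these calls start from the same pointer position. Afterwards, move the pointer to the furthest position that any of them reached.
\item Let $x_{k+1}$ be the projection of $y_k-\alpha Z_k$ onto $B(0,1)$, and let $\omega_k=1+\|Z_k\|^2$.
\item If $\sum_{l\le k}\omega_l\ge T$, return $\hat x=\sum_{l\le k}\omega_ly_l\big/\sum_{l\le k}\omega_l$.
\end{enumerate}
\end{description}

Step 2 is randomized multilevel Monte Carlo \citep{BG,Asi}. The rest of this section constructs \texttt{Merge}. The construction works for any $\delta\le c\e^2/d$, where $c$ is a small absolute constant.

\subsection{Gradient directions and reference pairs}

Call $x$ \emph{regular} for $i$ if
\begin{equation}\label{regular}
0\le f_i(x+z)-f_i(x)-\ip{g_i}{z}\le\|z\|^2/\delta\qquad\text{for all }z\in\R^d.
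\end{equation}

\begin{lem}\label{lem:regular}
Let $\|x'\|\le1$ and $0<a\le d^{-1/2}$. For each $i$, a uniform point of $x'+[-a,a]^d$ is regular for $i$ with probability at least $1-3d^2\delta/a$.
\end{lem}

At a regular point, the method of \citet{ZhangLi} finds the direction of the gradient. We need a version with no lower bound on $w_i$.

\begin{lem}\label{lem:direction}
Let $\|x\|\le2$. With $O(d\log(1/\delta))$ comparisons on $\{i\}$ one can compute a unit vector $u_i$ such that $\|g_i-w_iu_i\|\le\delta^{20}$ whenever $x$ is regular for $i$.
\end{lem}

Let $H=\operatorname{span}(e_1,e_2)$. Call a pair of indices \emph{good} if, for every unit vector $v\in H$, one of its two losses has a subgradient $\gamma$ at some point of $B(0,3)$ with $|\ip\gamma v|\ge\e^2/32$.

\begin{lem}\label{lem:good}
A pair drawn from $P\otimes P$ is good with probability at least $\e^2/16$.
\end{lem}

These three lemmas are proved in Appendix~\ref{app:prelim}.

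\subsection{Key lemma}

The directions $u_i$ do not determine the direction of $\bar g$. We also need ratios of weights. The next lemma measures them, even for exactly opposite gradients.

\begin{lem}\label{lem:key}
There is a procedure \texttt{Weigh} that takes a point $x\in B(0,2)$ and indices $p,q$ with $\|u_p-u_q\|\ge\delta$, returns $\beta\in[0,1]$, and has the following properties.
\begin{enumerate}
\item If it advances the pointer by $A\ge0$ places, it uses $O((1+A)\log(1/\delta))$ comparisons on minibatches of size at most two, and makes at most $4(1+A)$ random trials. Given the past, each trial is \emph{unlucky} with probability at most $\delta$.
\item Suppose that $x$ is regular for $p$ and $q$, and that a good pair lies at or after the pointer. Then the pointer does not pass that pair. If moreover no trial is unlucky, then
\begin{equation}\label{weigh}
|(w_p+w_q)\beta-w_p|\le\delta .
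\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
We use the four scales
\[
D=\delta^{-1},\qquad \ell=\delta^7,\qquad r=\delta^{10},\qquad \rho=\delta^{13}.
\]
All queries lie in $B(0,3D)$, where the losses are $D$-Lipschitz. The procedure and its cost do not depend on the hypotheses of part 2. We assume those hypotheses in the estimates, and add constants so that $f_p(x)=f_q(x)=0$.

We use bisection in the following form. Suppose that $\psi$ is $O(D)$-Lipschitz on a segment of length $O(D)$ with ends $z_0,z_1$, that we can test whether $\psi\le0$, and that $\psi(z_0)\le E$ and $\psi(z_1)\ge-E$ for some $E\ge0$. Return $z_0$ if $\psi(z_0)>0$, and otherwise return $z_1$ if $\psi(z_1)\le0$. In the remaining case, bisect $O(\log(1/\delta))$ times and return the end where $\psi>0$. The returned point has $|\psi|\le E+\delta^{20}$, and it has $\psi>0$ if $\psi(z_1)>0$.

\medskip\noindent\emph{Reduction to a linear relation.}
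Put $\theta=\|u_p-u_q\|/2$ and $s=(u_p-u_q)/(2\theta)$, and let $s_p=s$, $s_q=-s$. For $i\in\{p,q\}$ we have $\ip{u_i}{s_i}=\theta$. With $a_i=\theta w_i\in[0,1]$, regularity and Lemma~\ref{lem:direction} give
\begin{equation}\label{line}
f_i(x+ts_i)=a_it+O(\delta^{19})\qquad(|t|\le2r).
\end{equation}
It suffices to compute $(c_p,c_q)\ne(0,0)$ with
\begin{equation}\label{relation}
|c_pa_p+c_qa_q|=O(\delta^3)(|c_p|+|c_q|).
\end{equation}
Indeed, $\beta=|c_q|/(|c_p|+|c_q|)$ then satisfies
\[
|(a_p+a_q)\beta-a_p|=\frac{\big||c_q|a_q-|c_p|a_p\big|}{|c_p|+|c_q|}=O(\delta^3),
\]
and division by $\theta\ge\delta/2$ gives (\ref{weigh}).

Since $H$ is a plane, we can choose a unit vector $v\in H$ with $\ip{u_p}v=0$ and $\ip{u_q}v\ge0$. Define
\[
\psi(y)=\max_{i\in\{p,q\}}\big(f_i(y)-f_i(x+\rho s_i)\big).
\]
By (\ref{line}), $\psi(x)\le O(\delta^{19})$. Test the sign of $\psi$ at $x+Dv$ and at $x-Dv/2$.

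\medskip\noindent\emph{Case 1: $\psi$ is positive at one of these points.}
Bisect between $x$ and that point, choosing $x+Dv$ if both qualify. This gives $y$ with $0<\psi(y)\le O(\delta^{19})$. We claim that, for both $i$,
\begin{equation}\label{range}
-a_i\rho/2-O(\delta^{19})\le f_i(y)\le a_i\rho+O(\delta^{19}).
\end{equation}
The upper bound follows from (\ref{line}). If $y=x+\tau v$ with $0\le\tau\le D$, then $f_i(y)\ge\tau\ip{g_i}v\ge-\delta^{19}$. Otherwise $y=x-\tau v$ with $0<\tau\le D/2$, and $\psi(x+Dv)\le0$. Convexity then gives $f_i(y)\ge-(\tau/D)f_i(x+Dv)$, and the lower bound follows again.

We now find $t_p,t_q\in[-\rho/2,\rho]$ with
\[
f_i(y)=a_it_i+O(\delta^{19})\quad(i=p,q),\qquad t_p+t_q\ge\rho/2 .
\]
Since $\psi(y)>0$, comparisons identify an index with $f_i(y)>f_i(x+\rho s_i)$, and for it we take $t_i=\rho$. For the other index we bisect $t\mapsto f_i(x+ts_i)-f_i(y)$ on $[-\rho/2,\rho]$, which (\ref{range}) allows.

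For $\phi=f_p+f_q$ and $|t|\le r$ we obtain
\[
\phi(y)=a_pt_p+a_qt_q+O(\delta^{19}),\qquad \phi(x+ts)=(a_p-a_q)t+O(\delta^{19}).
\]
Compare $\phi(x+rs)$ and $\phi(x-rs)$ with $\phi(y)$. If the answers agree, both values lie on the same side of $\phi(y)=O(\rho)$. Hence $|a_p-a_q|=O(\rho/r)=O(\delta^3)$, and $(c_p,c_q)=(1,-1)$ satisfies (\ref{relation}). If the answers differ, bisection gives $t\in[-r,r]$ with
\[
(t_p-t)a_p+(t_q+t)a_q=O(\delta^{19}).
\]
These two coefficients have sum at least $\rho/2$, so they satisfy (\ref{relation}).

\medskip\noindent\emph{Case 2: $\psi\le0$ at both points.}
We first show that $f_p$ and $f_q$ keep their slopes along a long strip. By convexity, $f_i\le O(\rho)$ on the segment from $x-Dv/2$ to $x+Dv$. The subgradient inequality at its ends gives $|\ip{g_i}v|=O(\rho/D)$. Therefore
\begin{equation}\label{strip}
f_i(x+\tau v+ts_i)=a_it+O(\rho)\qquad(|\tau|\le D/4,\ |t|\le r).
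\end{equation}
Here the lower bound is the subgradient inequality at $x$. The upper bound follows from (\ref{line}), because the point is the midpoint of $x+2\tau v$ and $x+2ts_i$.

We measure both slopes against a third loss. A \emph{trial} uses a loss $h$ from the current reference pair and a direction $v'\in\{v,-v\}$. Draw $\lambda$ uniformly from $[D/10,D/5]$, and put $z=x+\lambda v'$ and $y=z+rs$. The trial is \emph{accepted} if
\begin{equation}\label{accept}
\phi(z-\ell v')\le\phi(y)<\phi(z+\ell v')\qquad\text{for each }\phi\in\{h,\ h+f_p,\ h+f_q\}.
\end{equation}
If none of the four trials for the current pair is accepted, advance the pointer and repeat. If this happens at the last pair of the list, return $\beta=1/2$.

Call a trial \emph{unlucky} if the slope of $h$ in direction $v'$ increases by more than $40\ell/\delta$ between $z-\ell v'$ and $z+\ell v'$. On the part of this line inside $B(0,3D)$, the slope increases by at most $2D$ in total. The expected increase on the random interval is thus at most $2D\cdot2\ell/(D/10)=40\ell$. By Markov's inequality, the trial is unlucky with probability at most $\delta$.

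For the first accepted trial, bisect $\tau\mapsto\phi(z+\tau v')-\phi(y)$ for each of the three functions in (\ref{accept}). By (\ref{strip}), the resulting $\tau_0,\tau_p,\tau_q\in[-\ell,\ell]$ satisfy, up to errors $O(\rho)$,
\[
h(z+\tau_0v')=h(y),\qquad h(z+\tau_pv')=h(y)+a_pr,\qquad h(z+\tau_qv')=h(y)-a_qr .
\]
If the trial is not unlucky, then on this interval $h$ is within $40\ell^2/\delta=40\rho$ of an affine function of $\tau$, with some slope $\sigma$. Hence
\[
a_pr=\sigma(\tau_p-\tau_0)+O(\rho),\qquad -a_qr=\sigma(\tau_q-\tau_0)+O(\rho).
\]
With $(c_p,c_q)=(\tau_q-\tau_0,\ \tau_p-\tau_0)$ the unknown $\sigma$ cancels, and (\ref{relation}) holds. If both coefficients vanish, then $a_p,a_q=O(\delta^3)$ and we use $(1,-1)$ instead. This argument does not require the reference pair to be good.

It remains to show that a good pair always has an accepted trial. For a suitable choice of $h$ and $v'$, there is a subgradient $\gamma$ of $h$ at a point $z'\in B(0,3)$ with $\ip\gamma{v'}\ge\e^2/32$. Since $\|x-z'\|\le5$, for $\tau\ge0$ we have
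\[
h(x+\tau v')\ge h(z')+\ip\gamma{x-z'}+\tau\e^2/32\ge h(x)-10+\tau\e^2/32 .
\]
By convexity, the slope of $h$ in direction $v'$ is at least $\e^2/64\ge\delta$ once $\tau\ge640/\e^2$. This range contains $[\lambda-\ell,\lambda+\ell]$. By (\ref{strip}), each $\phi$ in (\ref{accept}) therefore increases by at least $\delta^8-O(\rho)$ from $z-\ell v'$ to $z$, and again from $z$ to $z+\ell v'$. Meanwhile $|\phi(y)-\phi(z)|\le2Dr=2\delta^9$. So (\ref{accept}) holds.
\end{proof}

\subsection{From pairs to groups}

Indices with the same direction cannot be weighed against each other, and ratios to a tiny weight are unreliable. Two knockout tournaments handle both problems with linearly many weighings.

\begin{lem}\label{lem:merge}
There is a procedure \texttt{Merge} that takes $x\in B(0,2)$ and $m\le\delta^{-1/5}$ indices, computes their directions $u_i$, calls \texttt{Weigh} at most $3m$ times, and returns $V$ with $\|V\|\le1$. If $x$ is regular for all $m$ indices and all the calls satisfy (\ref{weigh}), then
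\[
\|\bar wV-\bar g\|=O(m\delta^{1/5}).
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:merge}.\end{proof}

\section{Complexity analysis}\label{sec:complexity}

\begin{thm}[stochastic case]\label{thm:main}
Let $d\ge2$ and $\Gamma=GR/\e\ge2$, and let Assumptions~\ref{ass:convex} and~\ref{ass:level} hold. Then \texttt{SPW} returns $\hat x$ with $\Exp[f(\hat x)-f_*]\le\e$. It uses only minibatches of size at most two, and its expected number of comparisons is
\[
O\big(d\,\Gamma^2\log^3(\Gamma)\log(d\Gamma)\big).
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The vector $Z_k$ estimates a subgradient divided by the unknown number $W=\Exp_i[w_i]$, which changes with the iterate and can be arbitrarily small. The proof shows that both the drift and the bound on the second moment of $Z_k$ scale as $1/W$. The observable weights $\omega_k$ then remove $W$ from the analysis.

\begin{thm}[finite sums]\label{thm:finite}
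Under the same hypotheses, let $f=\frac1n\sum_{i=1}^nf_i$. There is a method that makes $O((nd^2+n^2)\log^2(nd\Gamma))$ comparisons on minibatches of size at most two, and returns $\hat x$ with $f(\hat x)-f_*\le\e$ with probability at least $1-1/\Gamma$.
\end{thm}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

\section{Lower bounds}\label{sec:lower}

Fix $d,G,R,\e$. Say that a possibly randomized method \emph{succeeds} if it terminates with $\Exp[f(\hat x)-f_*]\le\e$ on every problem satisfying Assumptions~\ref{ass:convex} and~\ref{ass:level}. Let $b_*$ be the least $b$ such that some method succeeds using any number of comparisons on minibatches of size at most $b$.

\begin{thm}[smallest minibatch]\label{thm:batch}
Let $\Gamma>256$. If $d\ge2$, then $b_*=2$. If $d=1$, then $\Gamma/12\le b_*\le\lceil40\Gamma\rceil$.
\end{thm}
\begin{proof}See Appendix~\ref{app:batch}.\end{proof}

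The case $d=1$ parallels the theorem of \citet{GGM}, and our upper bound for it uses their idea of applying the Berry--Esseen inequality. The hard one-dimensional losses can also be viewed as functions of the first coordinate of $\R^d$. So if Assumption~\ref{ass:level} were weakened to $\|x_*-x_0\|\le R$, minibatches of size $\Omega(\Gamma)$ would be necessary in every dimension.

\begin{thm}[optimality of the rate]\label{thm:lower}
Let $\Gamma\ge10^6$. Consider a method that observes exact values $f_i(x)$ and may evaluate each drawn index any number of times. If it succeeds, then on some problem its expected number of evaluations is $\Omega(d\Gamma^2/\log(d\Gamma))$.
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

This adapts the lower bound of \citet{Duchi} to our assumptions and to the reuse of samples. A comparison on $\mathcal B$ can be simulated by $2|\mathcal B|$ evaluations. Hence no choice of minibatch sizes improves the worst-case evaluation cost of \texttt{SPW} by more than logarithmic factors.

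\section{Conclusion}

For convex losses in at least two variables, comparisons on minibatches of size two give the same worst-case complexity as function values, up to logarithms. Size one gives no convergence guarantee at all. These results concern the information that \texttt{MiSTP} uses, and do not assert that its own update converges with size two. Our method reuses samples, needs each loss to be convex, and relies on exact comparisons at very small, though inverse polynomial, distances. We have not tested it numerically. How the smallest minibatch size depends on the resolution of an inexact comparator remains open.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Lemmas \ref{lem:regular}, \ref{lem:direction} and \ref{lem:good}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $x$ be the random point and put $\lambda=1/(d\delta)$. We may assume $\lambda\ge3/a$, since otherwise the claim is trivial. Fix all coordinates of $x$ except the $j$th. On the resulting line, consider the open interval of half-length $2a$ centered at coordinate $x'_j$. It lies in $B(0,3)$, so the second derivative of $f_i$ on it is a positive measure $\nu$ of mass at most $2$.

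By the Hardy--Littlewood maximal inequality, the set of $t$ with $\nu([t-h,t+h])>2\lambda h$ for some $h>0$ has length at most $6/\lambda$. So, with probability at least $1-3/(a\lambda)$, the partial derivative $\partial_jf_i(x)$ exists and
\[
f_i(x+he_j)-f_i(x)-h\,\partial_jf_i(x)\le\lambda h^2\qquad(|h|\le a).
\]
The same bound holds for $|h|>a$, because Assumption~\ref{ass:convex} bounds the left side by $2|h|+h^2/3\le3h^2/a$.

This holds for all $j$ with probability at least $1-3d^2\delta/a$, and then $g_i$ is the vector of partial derivatives. Since $x+z=\frac1d\sum_j(x+dz_je_j)$, convexity bounds the remainder in (\ref{regular}) by $\lambda d\|z\|^2=\|z\|^2/\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:direction}]
Write $g=g_i$, with coordinates $g^1,\dots,g^d$, and put $\nu=\delta^{20}/(6d^{3/2})$. For $\|s\|\le2$, comparing $x+(\nu\delta/4)s$ with $x$ certifies either $\ip gs\le0$ or $\ip gs\ge-\nu$, by (\ref{regular}).

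Using $s=e_j$, reflect the axes so that $g^j\ge-\nu$ for all $j$. Using differences of basis vectors, a knockout tournament finds $l$ with $g^j\le g^l+d\nu$ for all $j$. For each $j\ne l$, bisect $[0,1]$ with the tests $s=e_j-te_l$, maintaining an interval $[t_-,t_+]$ with
\[
t_-g^l-\nu\le g^j\le t_+g^l+d\nu .
\]
When its length is at most $\nu$, set $z^j=t_-$. Set $z^l=1$. Then $\|g-g^lz\|\le2d^{3/2}\nu$. As $g^l\ge-\nu$, the vector $g$ is within $3d^{3/2}\nu$ of the ray through $z$. Hence $u_i=z/\|z\|$ satisfies $\|g-w_iu_i\|\le6d^{3/2}\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Fix a unit vector $v$ and let $Y=f_i(x_*+2v)-f_i(x_*)\le2$. For $\tau>2$ the point $x_*+\tau v$ is outside $B(0,1)$, so Assumption~\ref{ass:level} and continuity give $\Exp Y\ge\e$. Thus $\Prob(Y\ge\e/2)\ge\e/4$. On this event, the least-norm subgradient $\gamma$ of $f_i$ at $x_*+2v\in B(0,3)$ has $\ip\gamma v\ge\e/4$.

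Apply this to the first index with $v=e_1$, obtaining $\gamma_1$. Then apply it to the second index with a unit vector of $H$ orthogonal to $\gamma_1$, obtaining $\gamma_2$. With probability at least $\e^2/16$ both events occur. The projections of $\gamma_1,\gamma_2$ onto $H$ then have a determinant of absolute value at least $\e^2/16$. For any unit $v\in H$, expanding this determinant in an orthonormal basis containing $v$ bounds it by $|\ip{\gamma_1}v|+|\ip{\gamma_2}v|$. So the pair is good.
\end{proof}

\subsection{Proof of Lemma \ref{lem:merge}}\label{app:merge}

\begin{proof}
Repeated indices are treated as separate items. Call $i,j$ \emph{separated} if $\|u_i-u_j\|\ge\delta$. In a \emph{match} between separated indices $i,j$, we call \texttt{Weigh} and declare $i$ the winner if $\beta\ge1/2$, and $j$ otherwise. By (\ref{weigh}), the weight of the winner is at least that of the loser minus $2\delta$.

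To estimate a ratio, clip $\beta$ to $[\delta,1-\delta]$ and put $Q(i,j)=\beta/(1-\beta)$. After clipping, $|\beta w_j-(1-\beta)w_i|\le3\delta$, so
\begin{equation}\label{ratio}
|Q(i,j)w_j-w_i|\le3\delta(1+Q(i,j)).
\end{equation}
If $w_j\ge6\delta$, this implies $1+Q(i,j)\le4/w_j$, and the error in (\ref{ratio}) is at most $12\delta/w_j$.

The procedure has three steps, each with at most $m$ weighings.
\begin{enumerate}
\item While two surviving indices are separated, match them and eliminate the loser. In the graph on all $m$ indices that joins non-separated pairs, let $C$ be the component containing the survivors. If $C$ contains every index, return any $u_i$.
\item Every index of $C$ is separated from every index of its complement. Start a new tournament between these two sides, in which the winner of each match meets an unplayed index from the loser's side. Stop when all indices of one side have lost. Call that side $Y$, the other side $X$, and the last winner $p\in X$.
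\item Let $q\in Y$ maximize $Q(i,p)$ over $i\in Y$. Put $\hat w_i=Q(i,p)/Q(q,p)\le1$ for $i\in Y$, and $\hat w_i=Q(i,q)$ for $i\in X$. Return $V=\sum_i\hat w_iu_i/\sum_i\hat w_i$.
\end{enumerate}
Put $\zeta=\delta^{1/5}$. We may assume $\max_iw_i\ge\zeta$, since otherwise any output has error at most $2\zeta$. The directions in $C$ are within $m\delta$ of each other, which settles the case of a return in Step 1. Following chains of winners in Steps 1 and 2 gives
\[
\max_{i\in C}w_i\ge\zeta-2m\delta\ge\zeta/2,\qquad w_p\ge\max_{i\in Y}w_i-2m\delta .
\]

Suppose first that $\max_{i\in Y}w_i\ge\zeta^2$. Then $w_p\ge\zeta^2/2$, so $Q(i,p)w_p=w_i+O(\zeta^3)$ for $i\in Y$. This gives $w_q\ge\zeta^2/2$ and $\hat w_iw_q=w_i+O(\zeta^3)$ for $i\in Y$. By (\ref{ratio}), the last estimate also holds for $i\in X$. Therefore
\[
\|\bar wV-\bar g\|\le\frac2m\sum_i|\hat w_iw_q-w_i|+\delta^{20}=O(\zeta^3).
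\]

Suppose instead that $\max_{i\in Y}w_i<\zeta^2$. Then $X=C$. Choose $j\in X$ with $w_j\ge\zeta$. By (\ref{ratio}),
\[
\hat w_j\ge\frac{\zeta-3\delta}{\zeta^2+3\delta}\ge\frac1{2\zeta}.
\]
So $Y$ carries a fraction at most $2m\zeta$ of the estimated weight, and $\|V-u_j\|=O(m\zeta)$. Also $\|\bar g-\bar wu_j\|=O(\zeta^2+m\delta)$. The claim follows because $\bar w\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Cost.} There are at most $T$ iterations, because $\omega_k\ge1$. Each draws $1+3J/2$ indices in expectation and at most $2M$ in all cases. Over all calls, the pointer is advanced at most $3T$ times. Lemmas~\ref{lem:direction}, \ref{lem:key} and~\ref{lem:merge} therefore give $O(TJd\log(1/\delta))$ comparisons in expectation, as claimed.

\medskip\noindent\emph{Exceptional events.} There are at most $36MT$ trials. By Lemmas~\ref{lem:regular}, \ref{lem:good} and~\ref{lem:key}, the probability that some $y_k$ is not regular for an index drawn at iteration $k$, or that some trial is unlucky, or that the list has no good pair, is at most
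\[
6MTd^2\sqrt{dT}\,\delta+36MT\delta+e^{-\e^2T/16}\le\e/12 .
\]
Outside this event, Lemma~\ref{lem:merge} and $M^2\le T$ show that every call of \texttt{Merge} satisfies
\begin{equation}\label{ideal}
\|\bar wV^{(m)}-\bar g\|\le1/m .
\end{equation}
Consider the ideal process in which any output violating (\ref{ideal}) is replaced by $\bar g/\bar w$. It agrees with the real process with probability at least $1-\e/12$. Since $f(\hat x)-f_*\le3$ always, it suffices to bound the expected error of the ideal process by $3\e/4$.

\medskip\noindent\emph{Bias and second moment.} Condition on the reference list, on the past, and on $y_k$. The law of $V^{(m)}$ then depends only on $m$, because all calls start from the same pointer position. Let $g=\Exp_i[g_i]\in\partial f(y_k)$ and $W=\Exp_i[w_i]\le1$. Suppose that $g\ne0$, and put $U=g/W$, so that $\|U\|\le1$. As in the analysis of self-normalized importance sampling \citep{Agapiou}, write
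\begin{equation}\label{decomp}
W(V^{(m)}-U)=(\bar g-\bar wU)+(\bar wV^{(m)}-\bar g)+(W-\bar w)(V^{(m)}-U).
\end{equation}
The first term has mean zero. Since $\Exp_i[w_i^2]\le W$,
\[
\Exp\|\bar g-\bar wU\|^2\le4W/m,\qquad \Exp(W-\bar w)^2\le W/m .
\]
If $mW\ge1$, then (\ref{ideal}), (\ref{decomp}) and $\|V^{(m)}-U\|\le2$ give
\begin{equation}\label{mse}
\big(\Exp\|V^{(m)}-U\|^2\big)^{1/2}\le5/\sqrt{mW}.
\end{equation}
If $mW<1$, this bound is trivial. Taking expectations in (\ref{decomp}) and using Cauchy--Schwarz now gives $\|W\Exp V^{(m)}-g\|\le6/m$.

The levels telescope, so $\Exp Z_k=\Exp V^{(M)}$. Together with (\ref{mse}), this yields
\begin{equation}\label{moments}
\|W\Exp Z_k-g\|\le\frac6M\le\frac\e8,\qquad
\Exp\omega_k\le3+2\sum_{j=1}^J2^j\,\frac{25(1+\sqrt2)^2}{2^jW}\le\frac{300J}W .
\end{equation}

\medskip\noindent\emph{Drift towards a level set.} Let $S=\{f\le f_*+\e/2\}\subseteq B(0,1)$ and $\Delta(y)=\max\{0,f(y)-f_*-\e/2\}$. Let $\pi_k$ be the projection of $y_k$ onto $S$. We claim that, with the same conditioning,
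\begin{equation}\label{drift}
\ip{\Exp Z_k}{y_k-\pi_k}\ge\frac{\Delta(y_k)\,\Exp\omega_k}{600J}.
\end{equation}
If $y_k\in S$, both sides vanish. Otherwise $g\ne0$ and $\ip g{y_k-\pi_k}\ge\Delta(y_k)$. The segment from $x_*$ to $y_k$ leaves $S$ within distance $2$ of $x_*$. Beyond that point, the slope of $f$ along it is at least $\e/4$. Hence $\Delta(y_k)\ge(\e/4)\|y_k-\pi_k\|$. By the first bound in (\ref{moments}), the left side of (\ref{drift}) is at least $\Delta(y_k)/(2W)$. The second bound gives the claim.

\medskip\noindent\emph{Summation.} Let $\mathcal F_k$ be generated by the reference list and the iterations before $k$. The perturbation $\xi_k$ has mean zero and norm at most one, and projection onto $B(0,1)$ does not increase the distance to $S$. So (\ref{drift}) gives
\[
\Exp[\dist(x_{k+1},S)^2\mid\mathcal F_k]\le\dist(x_k,S)^2-\frac\alpha{300J}\Exp[\omega_k\Delta(y_k)\mid\mathcal F_k]+\alpha^2\Exp[\omega_k\mid\mathcal F_k].
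\]
Let $K\le T$ be the number of iterations, so that $\{k<K\}\in\mathcal F_k$. Since $\omega_k\le1+(1+2M)^2\le T$, we have $T\le\sum_{k<K}\omega_k\le2T$. Sum the last display over $k<K$, and use $\dist(x_0,S)\le1$ and the convexity of $\Delta$:
\[
\Exp\Delta(\hat x)\le\frac1T\Exp\sum_{k<K}\omega_k\Delta(y_k)\le\frac{300J}T\Big(\frac1\alpha+2\alpha T\Big)=\frac{900J}{\sqrt T}\le\frac\e4 .
\]
The ideal process thus has expected error at most $3\e/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\begin{proof}
We run the center of gravity method and choose the output by an accuracy certificate, following the idea of \citet{NOR}. The reference list consists of all $n^2$ pairs, and by Lemma~\ref{lem:good} it contains a good one.

Put $\nu=\e/4$, $a=\nu/(d^{3/2}(d+1))$ and $C_0=B(0,1)$. While $C_k$ contains a ball of radius $\nu$, let $x_k$ be its centroid, draw $y_k$ uniformly from $x_k+[-a,a]^d$, and let $V_k$ be the output of \texttt{Merge} at $y_k$ on all $n$ indices. If $V_k=0$, return $y_k$. Otherwise put
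\[
C_{k+1}=\{x\in C_k:\ip{V_k}{x-y_k}\le0\}.
\]

We use two standard facts about a convex body $C$ with centroid $c$. First, $-(C-c)\subseteq d(C-c)$. Second, every half-space containing $c$ contains at least a fraction $1/e$ of the volume \citep{Grunbaum}. The first fact gives $B(x_k,\nu/(d+1))\subseteq C_k$. Hence $y_k$ and $z_k=x_k+d(y_k-x_k)$ lie in $C_k$. The body $\frac1dz_k+(1-\frac1d)C_k\subseteq C_k$ has centroid $y_k$. By the second fact, each cut removes at least a fraction $(1-1/d)^d/e\ge1/(4e)$ of the volume. The loop therefore stops after $K\le K_0=\lceil 1+4ed\ln(1/\nu)\rceil$ steps.

Take $\delta=(\e/(nd))^{c_1}$, with $c_1$ a large absolute constant. The number of comparisons is $O((K_0nd+n^2)\log(1/\delta))$. By Lemmas~\ref{lem:regular}, \ref{lem:key} and~\ref{lem:merge}, with probability at least $1-\e$ the function $f$ is differentiable at every $y_k$ and
\[
\|W_kV_k-\nabla f(y_k)\|\le\eta:=\frac{\e}{4(K_0+1)}\qquad\text{for some }W_k\in[0,1].
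\]
Assume this event. If $V_k=0$, then $f(y_k)-f_*\le2\eta$. Otherwise, every point $z$ removed at step $k$ has $f(z)\ge f(y_k)-2\eta$, while $y_k\in C_{k+1}$. By induction, some $z_*\in C_K$ has $f(z_*)\le f_*+2K\eta$.

For each $x\in B(0,1)$, the ball $B((1-\nu)x,\nu)\subseteq C_0$ is not contained in $C_K$. So some cut removes a point within $2\nu$ of $x$, and $\min_k\ip{V_k}{y_k-x}\le2\nu$. By the minimax theorem, there is a probability vector $\lambda$ with
\[
\sum_k\lambda_k\ip{V_k}{y_k-x}\le2\nu\qquad\text{for all }x\in B(0,1).
\]
Finding it needs no comparisons. Return $\hat x=\sum_k\lambda_ky_k$. Since $\ip{V_k}{y_k-z_*}\ge0$ and $W_k\le1$, we have $f(y_k)-f(z_*)\le\ip{V_k}{y_k-z_*}+2\eta$. Averaging gives $f(\hat x)-f_*\le2\nu+2(K+1)\eta\le\e$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:batch}}\label{app:batch}

\begin{proof}
\emph{Size one fails.} Take $n=2$ and
\[
f_1(x)=\tfrac{a_1}2\|x-e_1/2\|^2,\qquad f_2(x)=\tfrac{a_2}2\|x+e_1/2\|^2,
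\]
where $(a_1,a_2)$ is $(\frac3{16},\frac1{16})$ or $(\frac1{16},\frac3{16})$. Both problems satisfy the assumptions, and they give the same answers on minibatches of size one. Their errors at $x$ are $\frac1{16}\|x\mp e_1/4\|^2$, whose average is at least $1/256>\e$. With Theorem~\ref{thm:main}, this proves $b_*=2$ for $d\ge2$.

\medskip\noindent\emph{Lower bound for $d=1$.} Let $1\le b<1/(12\e)$, $n=2b+1$ and $z\in\{-\frac12,\frac12\}$. Put
\[
f_n(x)=x,\qquad f_i(x)=\frac1{2b}\Big(-x+\frac12|x-z|\Big)\quad(i<n).
\]
Then $f(x)=|x-z|/(2n)$, and both assumptions hold because $\e<1/(4n)$. For $i<n$ the slopes of $f_i$ are $-3/(4b)$ and $-1/(4b)$. So for $|\mathcal B|\le b$, the function $f_{\mathcal B}$ is strictly increasing if $n\in\mathcal B$, and strictly decreasing otherwise. No answer depends on $z$. At any point, the average of the two errors is at least $1/(4n)>\e$.

\medskip\noindent\emph{Upper bound for $d=1$.} Let $b=\lceil40/\e\rceil$. For $-1\le x<y\le1$, the variable $Y_i=(f_i(y)-f_i(x))/(y-x)$ lies in $[-1,1]$. Let $\mu$ be its mean and $\sigma^2$ its variance, and let $\Sigma_b$ be a sum of $b$ independent copies. Suppose that $\mu\ge10/b$, and put $t=\mu\sqrt b/\sigma\in(0,\infty]$.

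If $t\ge2$, Chebyshev's inequality gives $\Prob(\Sigma_b>0)\ge3/4$. If $t<2$, we use the Berry--Esseen inequality: the standardized distribution function of $\Sigma_b$ is within $\Exp|Y_i-\mu|^3/(2\sigma^3\sqrt b)$ of the normal distribution function $\Phi$ \citep{Shevtsova}. Since $\Exp|Y_i-\mu|^3\le2\sigma^2$ and $\Phi(t)\ge\frac12+\frac t5$ on $[0,2]$,
\[
\Prob(\Sigma_b>0)\ge\frac12+\frac{\mu b/5-1}{\sigma\sqrt b}\ge\frac12+\frac1{\sqrt b}.
\]
The case $\mu\le-10/b$ is symmetric. A majority vote over fresh minibatches therefore finds the sign of $\mu$, with any desired confidence, whenever $|\mu|\ge10/b$.

Run ternary search on $[-1,1]$ with these votes until the interval has length at most $\e/4$, with total failure probability at most $\e/8$, and return a point of the final interval. If no vote fails, then by convexity, discarding a piece of length $l$ raises the minimum over the interval by at most $10l/b$. The expected error is at most $20/b+\e/4+2\cdot\e/8\le\e$.
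\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Put
\[
\mu=10^5\e\le\frac1{10},\qquad \sigma^2=\frac1{40d\ln(d/\e)},\qquad N=\frac d{\mu^2\ln(d/\e)} .
\]
Draw $z\sim\mathcal N(0,I/(40d))$, and let
\[
f_i(x)=\frac\mu2\|x\|^2-\ip{\mu z+\chi_i}x ,
\]
where $\chi_i\sim\mathcal N(0,\sigma^2I)$ is replaced by $0$ if $\|\chi_i\|>1/2$. Then $f(x)-f_*=\frac\mu2\|x-z\|^2$. Both assumptions hold when $\|z\|\le1/2$, which has probability at least $0.9$.

Suppose that a successful method uses at most $N/10$ evaluations in expectation on every admissible problem. Stop it if it would exceed $N$ evaluations. By Markov's inequality, applied to the cost and to the error, the stopped method has $\|\hat x-z\|^2\le t:=20\e/\mu$ with probability at least $0.7$. It evaluates at most $N$ indices, and each noise vector is truncated with probability at most $2d\,e^{-1/(8d\sigma^2)}=2d(\e/d)^5$. So with untruncated Gaussian noise, the same event has probability at least $0.6$.

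In the untruncated model, each evaluation reveals one linear functional of $\mu z+\chi_i$. Given the transcript and the internal randomness of the method, $z$ is Gaussian with inverse covariance
\[
\Sigma^{-1}=40dI+\mu^2\sigma^{-2}\sum_i\Pi_i ,
\]
where $\Pi_i$ projects onto the span of the points at which $f_i$ was evaluated. The ranks of the $\Pi_i$ sum to at most $N$. Hence $\operatorname{tr}\Sigma^{-1}\le80d^2$, and $\operatorname{tr}\Sigma\ge d^2/\operatorname{tr}\Sigma^{-1}\ge1/80$. Conditionally, for any output $\hat x$,
\[
\Prob(\|z-\hat x\|^2\le t)\le e\,\Exp\big[e^{-\|z-\hat x\|^2/t}\big]\le e\det(I+2\Sigma/t)^{-1/2}\le e\sqrt{40t}<\frac14 .
\]
This contradicts the lower bound $0.6$.
\end{proof}

\end{document}
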